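# A Square-Root Lower Bound for All Deterministic Newton-System Methods for Linear Programming and the Special Weighted Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the number of Newton systems needed for linear programming (LP) and for the special weighted linear complementarity problem with $m$ equations and $n$ variables. The methods considered are deterministic and reach the constraint matrix only through Newton systems. They may use any positive definite scaling and any right-hand side, they need not follow a path, and all their other computation is free. From a central starting point, reducing the LP duality gap by a factor $\varepsilon\le 1/2$ takes $\Theta(\min\{m,\,n-m,\,\sqrt n\log(1/\varepsilon)\})$ systems in the worst case. The lower bound holds from every strictly feasible start and uses no complexity-theoretic assumption. For positive weights, we give lower and upper bounds for each start and each target. They agree up to constants when, in each of the two weight vectors, the smallest and median entries are comparable. Randomized methods and methods that read the entries of the matrix are not covered.

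**Key words:** interior-point algorithm; weighted linear complementarity problem; full-Newton step; kernel function; lower complexity bound

**CLC number:** O221

## 0 Introduction

Four years after Karmarkar's algorithm [1], Renegar [2] showed that an interior-point method (IPM) can reduce the duality gap of a linear program by a factor $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ Newton steps. The full-Newton step method of Roos *et al* [3] attains this bound without a line search. Many other search directions have since been tried. Peng *et al* [4] derived them from self-regular kernel functions, Bai *et al* [5] from eligible kernel functions, and Darvay [6] from algebraic transformations of the centering equation. None of these has lowered the exponent $1/2$.

The same bound recurs for the weighted linear complementarity problem (wLCP) of Potra [7]. Its special case with LP constraints asks for a weighted center. This case had been treated by Atkinson and Vaidya [8], by Jansen *et al* [9] through target following, and by Ye [10] for market equilibria. Recently, Geng *et al* [11] applied a kernel function with a linear growth term to it. They state an iteration bound of order $1+K\sqrt n$ times a logarithm, where $1+K$ is the largest factor by which a weight has to change. Two questions remain. Can another search direction do better? And how does the necessary number of steps depend on the weights?

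The classical lower bounds restrict either the direction or the position of the iterates. Todd and Ye [12] obtained a bound of order $n^{1/3}$ for a family of long-step primal-dual methods. Deza *et al* [13] and Mut and Terlaky [14] came close to $\sqrt n$ for methods that follow the central path closely. Allamigeon *et al* [15] and Zong *et al* [16] proved that large classes of path-following methods are not strongly polynomial. These results do not constrain a method that leaves the path, invents its own right-hand sides, or optimizes over all its past directions.

This paper treats all deterministic methods that reach the constraint matrix only through Newton systems. For LP, we prove the lower bound
$$\Omega\big(\min\{m,\ n-m,\ \sqrt n\log(1/\varepsilon)\}\big),$$
which is attained from a central start. Hence no kernel function or step size rule in this class improves the order of the classical bound, as long as that bound is below $\min\{m,n-m\}$.

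For the special wLCP with positive weights, we bound the number of systems needed to enter the region of quadratic convergence, for each pair of initial and final weights. From a central start, its worst-case order is $\min\{m,n-m,\sqrt n\log(1+K)\}$, up to an additive constant. From an unbalanced start, order $n$ systems can be necessary even when $K=n^{-1/2}$. The bound stated in Ref. [11] therefore needs a restriction on the starting point.

The lower bounds use a resisting oracle, an idea due to Nemirovsky and Yudin [17] and applied to matrix-vector products in Ref. [18]. The new ingredient is an elimination step that is compatible with the nonnegative orthant. Every Newton system admits an answer with large entries of both signs on four coordinates. Those coordinates can absorb what the answer reveals, leaving a problem of the same kind. The upper bounds combine the direction of Ref. [11] with ideas from Refs. [8-10], and are included to show sharpness.

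Section 1 defines the class of methods and states a full-Newton step algorithm. Section 2 contains the lemmas, and Section 3 the complexity bounds. Section 4 works out three examples, and Section 5 concludes.

## 1 Newton-System Methods and a Full-Newton Step Algorithm

Products, quotients, square roots and inequalities of vectors are componentwise. The norm is Euclidean, $e$ is the all-one vector, $e_i$ is the $i$-th unit vector, and $z_S$ is the restriction of $z$ to an index set $S$.

The special wLCP asks for $(x,y,s)$ with
$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\omega,\qquad x,s\ge0. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$ has full row rank, $1\le m\le n-1$, and $\omega\ge0$. For $\omega=0$ these are the optimality conditions of the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$.

A strictly feasible point $(x^0,y^0,s^0)$ is given. After a shift of $y$ we may take $y^0=0$ and $c=s^0$. With $L=\ker A$, a pair $(x,s)$ is *feasible* if
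$$x\in x^0+L,\qquad s\in s^0+L^\perp,\qquad x,s\ge0 .$$
Once $m,x^0,s^0,\omega$ are fixed, an *instance* is therefore a subspace $L\subset\mathbb R^n$ of dimension $n-m$.

An IPM obtains its search direction from a system
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=q, \tag{2}$$
where the kernel function determines $q$. We allow more general systems.

**Definition 1** A *query* is a pair $(H,r)$, where $H$ is a symmetric positive definite matrix and $r$ is a vector. Its *answer* on the instance $L$ is the unique pair $(\Delta x,\Delta s)$ with
$$\Delta x\in L,\qquad \Delta s\in L^\perp,\qquad H\Delta x+\Delta s=r. \tag{3}$$

System (2) is the query $H=\operatorname{diag}(s/x)$, $r=q/x$.

**Definition 2** A *deterministic Newton-system method*, or simply a *method*, knows $m,n,x^0,s^0,\omega$. Each of its queries, its decision to stop, and its output are arbitrary functions of these data and of the previous answers.

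**Note 1** The definition covers small-update and large-update methods with any kernel function and any line search. It also covers predictor-corrector and higher-order methods, with each right-hand side counted as one query. Exact optimization over the span of all past directions is free. An infeasible step, with $A\Delta x=Az$ and $A^T\Delta y+\Delta s=z'$ for known $z,z'$, becomes (3) after a translation.

**Note 2** Seeing $\Delta y$ would not help. We may take as the rows of $A$ the Gram-Schmidt orthonormalization of the successive answers $\Delta s$, completed to an orthonormal basis of $L^\perp$. Then $\Delta y=-A\Delta s$ is a function of the answers so far. A product $Az$, in particular $b=Ax^0$, equals $A\Delta s$ for the query $(I,z)$, so it costs one query.

**Note 3** The definition excludes randomization and direct use of the entries of $A$. In particular, it excludes the method of Lee and Sidford [19], which solves about $\sqrt m$ systems per digit, up to logarithmic factors. Theorem 1, with $m$ near $\sqrt n$, shows that no method of Definition 2 achieves their bound.

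Put
$$v^0=\sqrt{x^0s^0},\qquad v^*=\sqrt\omega,\qquad D=\|v^*-v^0\|.$$
Let $G=\operatorname{diag}(\sqrt{s^0/x^0})$. The substitution $x\mapsto Gx$, $s\mapsto G^{-1}s$, $L\mapsto GL$ preserves $xs$ and $c^Tx$, and maps the query $(H,r)$ to $(G^{-1}HG^{-1},G^{-1}r)$. In all proofs we may therefore assume $x^0=s^0=v^0$.

For the rest of this section let $\omega>0$. For a target $\bar v>0$, define the proximity measure
$$\delta(x,s;\bar v)=\frac{\|\sqrt{xs}-\bar v\|}{\min\bar v}.$$

**Definition 3** The *complexity* $N=N(m,x^0,s^0,\omega)$ is the least $k$ such that some method making at most $k$ queries returns, on every instance, a feasible pair with $\delta(x,s;v^*)\le1/8$.

**Note 4** For $\varepsilon\le\min\omega/8$, the usual stopping rule $\|xs-\omega\|\le\varepsilon$ implies $\delta\le1/8$. Conversely, by Lemma 1 below, $O(\log\log(\min\omega/\varepsilon))$ further steps lead from $\delta\le1/8$ to this rule.

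For $1\le p\le n$, let $\sigma_p$ be the minimum of the $p$-th smallest entry of $v^0$ and the $p$-th smallest entry of $v^*$. Our bounds are expressed through
$$\Lambda_p=\sqrt p\,\log\Big(1+\frac{D}{\sigma_p\sqrt p}\Big). \tag{4}$$

For $\tau>0$, let $\Gamma_\tau$ be the curve from $v^0$ to $v^*$ made of three pieces:

1. the points $\max\{v^0,\xi e\}$, as $\xi$ increases from $0$ to $\tau$;
2. the segment from $\max\{v^0,\tau e\}$ to $\max\{v^*,\tau e\}$;
3. the points $\max\{v^*,\xi e\}$, as $\xi$ decreases from $\tau$ to $0$.

The *relative length* of a curve is $\int\|d\bar v\|/\min\bar v$. We denote that of $\Gamma_\tau$ by $\ell_\tau$.

**Algorithm 1: A full-Newton step algorithm along $\Gamma_\tau$**

> **Input** a strictly feasible pair $(x^0,s^0)$, weights $\omega>0$, a level $\tau>0$;
>
> divide $\Gamma_\tau$ into $\lceil21\ell_\tau\rceil$ arcs of equal relative length;
>
> $x:=x^0$, $s:=s^0$;
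>
> **for** each arc in turn, with final point $\bar v$, **do**
>
> $\quad$ solve (2) with $q=2\bar v(\bar v-\sqrt{xs})$;
>
> $\quad x:=x+\Delta x$, $s:=s+\Delta s$;
>
> **end**

This $q$ comes from the kernel function $2(t-1)-2\log t$ of Ref. [11]. The path and the proximity measure differ from the ones used there.

## 2 Analysis of Newton-System Methods

The first three lemmas supply the upper bounds.

**Lemma 1** Let $(x,s)$ be strictly feasible with $\delta:=\delta(x,s;\bar v)\le1/8$. Then the full step of Algorithm 1 gives a strictly feasible pair $(x^+,s^+)$ with
$$\|x^+s^+-\bar v^2\|\le4\delta^2(\min\bar v)^2,\qquad \delta(x^+,s^+;\bar v)\le4\delta^2 .$$

**Proof** Put $v=\sqrt{xs}$, so that $v\ge\frac78\bar v$. The vectors $d_x=\Delta x\sqrt{s/x}$ and $d_s=\Delta s\sqrt{x/s}$ are orthogonal, and their sum is $2\bar v(\bar v-v)/v$. Hence
$$\|d_xd_s\|\le\tfrac12\|d_x+d_s\|^2\le3\|\bar v-v\|^2=3\delta^2(\min\bar v)^2 .$$
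For $0\le\alpha\le1$,
$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)v^2+\alpha\big[\bar v^2+(\bar v-v)^2+\alpha d_xd_s\big]>0 .$$
So the step is strictly feasible, and $\alpha=1$ gives the first estimate. The second follows from $|\sqrt{x_i^+s_i^+}-\bar v_i|\le|x_i^+s_i^+-\bar v_i^2|/\bar v_i$. □

**Lemma 2** Algorithm 1 is well defined and ends with $\delta(x,s;v^*)\le1/16$. Moreover, with $\nu(\xi)=\#\{p:\sigma_p\le\xi\}$,
$$\ell_\tau\le\frac D\tau+2\int_0^\tau\frac{\sqrt{\nu(\xi)}}{\xi}\,d\xi. \tag{5}$$

**Proof** An arc that starts at $\bar v$ and has Euclidean length $\lambda$ has relative length at least $\log(1+\lambda/\min\bar v)$. Since $e^{1/21}-1\le1/20$, each update moves the target by at most $\min\bar v/20$. A proximity of at most $1/16$ thus grows to at most $(\frac1{16}+\frac1{20})\frac{20}{19}<\frac18$, and Lemma 1 brings it back to at most $1/16$.

On the first and third pieces of $\Gamma_\tau$, at most $\nu(\xi)$ coordinates move, each with unit speed, and $\min\bar v\ge\xi$. The second piece has Euclidean length at most $D$, and on it $\min\bar v\ge\tau$. This gives (5). □

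**Lemma 3** For $\omega>0$, some method solves (1) exactly with at most $\min\{m,n-m\}$ queries.

**Proof** Keep a known subspace $U\subset L$, initially $\{0\}$. Minimize $(s^0)^Tx-\sum_i\omega_i\log x_i$ over the positive vectors in $x^0+U$. The minimizer exists because $s^0>0$, and $s=\omega/x$ lies in $s^0+U^\perp$.

If $\dim U=n-m$, then $(x,s)$ is the solution. Otherwise make the query $(I,s-s^0)$. If $\Delta x=0$, then $s-s^0\in L^\perp$ and again $(x,s)$ is the solution. If not, then $\Delta x^T(s-s^0)=\|\Delta x\|^2>0$, so $\Delta x\notin U$, and we add $\Delta x$ to $U$. This uses at most $n-m$ queries. Exchanging the roles of $x$ and $s$ gives the bound $m$. □

We turn to the lower bounds. The next lemma shows that no scaling and no right-hand side can prevent an answer with large entries of both signs. Below, $\mathbb R^B$ is the space of vectors indexed by a finite set $B$.

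**Lemma 4** Let $(H,r)$ be a query on $\mathbb R^B$ with $r\ne0$, and let $C\subset B$ have $1000$ elements. There are nonzero $u,w\in\mathbb R^B$ and four distinct indices $j_+,j_-,i_+,i_-\in C$ such that $Hu+w=r$, $u^Tw=0$, and
$$\pm u_{j_\pm}\ge\frac{\|u\|}{12},\qquad \pm w_{i_\pm}\ge\frac{\|w\|}{12}. \tag{6}$$

**Proof** The matrix $(I+\lambda H)^{-1}$ varies continuously from $I$ to $0$ as $\lambda$ runs over $(0,\infty)$. Choose $\lambda$ so that the $500$-th largest of its diagonal entries indexed by $C$ equals $1/2$. Replacing $(H,r)$ by $(\lambda H,\lambda r)$ only multiplies $w$ by $\lambda$, so we may assume $\lambda=1$.

Put $R=(I+H)^{-1}$ and $z=Rr\ne0$. Then $0\prec R\prec I$. The set $C$ splits into two sets $C_1,C_2$ of size $500$, with $R_{jj}\ge1/2$ on $C_1$ and $R_{ii}\le1/2$ on $C_2$.

At most $255$ indices satisfy $|z_l|>\|z\|/16$. For each $j$,
$$\sum_{l\ne j}R_{jl}^2=(R^2)_{jj}-R_{jj}^2\le R_{jj}-R_{jj}^2\le\tfrac14,$$
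so at most $63$ indices $l\ne j$ satisfy $|R_{jl}|>1/16$. Since $255+3\cdot64<500$, we can choose distinct $j_1,j_2\in C_1$ and $i_1,i_2\in C_2$ one after another so that $|z_l|\le\|z\|/16$ and $|R_{ll'}|\le1/16$ for all distinct $l,l'$ among these four.

Let $a=e_{j_1}-e_{j_2}+e_{i_1}-e_{i_2}$ and, for real $t$,
$$u=z+tRa,\qquad w=z-t(I-R)a .$$
Because $HR=I-R$, we have $Hu+w=r$ for every $t$. Also
$$u^Tw=\|z\|^2+t\,z^T(2R-I)a-t^2\,a^TR(I-R)a,$$
where $0<a^TR(I-R)a\le\|a\|^2/4=1$. This quadratic in $t$ has two real roots whose product is at most $-\|z\|^2$. Take a root with $|t|\ge\|z\|$.

Then $\|u\|,\|w\|\le3|t|$. For $j\in\{j_1,j_2\}$ and $i\in\{i_1,i_2\}$,
$$\frac{a_ju_j}{t}\ge R_{jj}-\frac4{16}\ge\frac14,\qquad -\frac{a_iw_i}{t}\ge1-R_{ii}-\frac4{16}\ge\frac14 .$$
Naming the four indices according to the signs of these entries gives (6). □

The following structure records what a method has learned and what is still undecided.

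**Definition 4** A *frame* $(B,U,V,E,F)$ consists of a set $B\subset\{1,\dots,n\}$, orthogonal subspaces $U,V\subset\mathbb R^n$, and linear maps $E,F:\mathbb R^B\to\mathbb R^n$, such that
$$\dim U+\dim V+|B|=n,\qquad F^TE=I,\qquad F^TU=\{0\},\qquad E^TV=\{0\}.$$

In a frame, $E$ and $F$ are injective and $U\cap\operatorname{ran}E=V\cap\operatorname{ran}F=\{0\}$. Counting dimensions gives $U^\perp=V\oplus\operatorname{ran}F$. Consequently
$$z-FE^Tz\in V\qquad\text{for all }z\in U^\perp. \tag{7}$$

**Lemma 5** Given a frame and a query $(H,r)$ on $\mathbb R^n$, there is a query $(H',r')$ on $\mathbb R^B$ with the following property. Every solution of $H'u+w=r'$ determines a solution of $H\Delta x+\Delta s=r$ with $\Delta x\in Eu+U$ and $\Delta s\in Fw+V$.

**Proof** Let $\Pi$ be the projection along $U$ onto $\{z:Hz\perp U\}$. Let $z_0\in U$ satisfy $r-Hz_0\perp U$. Put
$$H'=E^TH\Pi E=(\Pi E)^TH(\Pi E),\qquad r'=E^T(r-Hz_0).$$
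The map $\Pi E$ is injective, so $H'$ is symmetric positive definite. Given $(u,w)$, set $\Delta x=z_0+\Pi Eu$ and $\Delta s=r-H\Delta x$. Then $\Delta x\in Eu+U$, $\Delta s\in U^\perp$, and $E^T\Delta s=r'-H'u=w$. By (7), $\Delta s\in Fw+V$. □

Even when $H$ is diagonal, $H'$ need not be. This is why Definition 1 admits all positive definite matrices.

**Lemma 6** Let $(B,U,V,E,F)$ be a frame. Let $u,w\in\mathbb R^B$ be nonzero orthogonal vectors satisfying (6) at four distinct indices, and put $B'=B\setminus\{j_+,j_-,i_+,i_-\}$. There are matrices $E_1,F_1\in\mathbb R^{B\times B'}$ and subspaces $U',V'$ such that:

(i) $E_1$ and $F_1$ are entrywise nonnegative, and their rows indexed by $B'$ form the identity;

(ii) $(B',U',V',EE_1,FF_1)$ is a frame, $U'\supset U+\mathbb REu$, $V'\supset V+\mathbb RFw$, and the dimensions of $U',V'$ exceed those of $U,V$ by two;

(iii) for all $\beta\in\mathbb R^B$, both $\|E_1^T\beta-\beta_{B'}\|$ and $\|F_1^T\beta-\beta_{B'}\|$ are at most $12\max_{l\in B\setminus B'}|\beta_l|$.

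**Proof** Split $u_{B'}=u^+-u^-$ and $w_{B'}=w^+-w^-$ into positive and negative parts. For $z\in\mathbb R^{B'}$, let $E_1z$ and $F_1z$ agree with $z$ on $B'$, and set
$$(E_1z)_{j_\pm}=0,\qquad (E_1z)_{i_\pm}=\frac{(w^\mp)^Tz}{|w_{i_\pm}|},\qquad (F_1z)_{i_\pm}=0,\qquad (F_1z)_{j_\pm}=\frac{(u^\mp)^Tz}{|u_{j_\pm}|}.$$
Then (i) holds. Next,
$$E_1^T\beta-\beta_{B'}=\beta_{i_+}\frac{w^-}{|w_{i_+}|}+\beta_{i_-}\frac{w^+}{|w_{i_-}|}.$$
The vectors $w^+$ and $w^-$ have disjoint supports, so (6) gives (iii) for $E_1$. The argument for $F_1$ is the same.

The definitions also give
$$F_1^TE_1=I,\qquad E_1^Tw=0,\qquad F_1^Tu=0 .$$
The kernels of $E_1^T$ and $F_1^T$ have dimension four. The space $\ker F_1^T\cap w^\perp$ contains $u$ and has dimension at least three. Choose a two-dimensional subspace $U_1$ of it that contains $u$. The space $\ker E_1^T\cap U_1^\perp$ contains $w$ and has dimension at least two. Choose a two-dimensional subspace $V_1$ of it that contains $w$.

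Put $U'=U+EU_1$ and $V'=V+FV_1$. Both sums are direct. We have $U\perp V$, $U\perp\operatorname{ran}F$, $V\perp\operatorname{ran}E$, and $(Ez)^T(Fz')=z^Tz'$. Hence $U'\perp V'$, $(FF_1)^TU'=\{0\}$, $(EE_1)^TV'=\{0\}$, and $(FF_1)^TEE_1=I$. This proves (ii). □

We can now construct the resisting oracle.

**Lemma 7** Let $P\subset\{1,\dots,n\}$ have $p\ge4000$ elements. Let $f\ge0$ be a unit vector that vanishes on $P$, and let $Q$ be an orthogonal matrix. Let $k$ be a nonnegative integer with $8k\le p$ and $2k<\min\{m,n-m\}$.

For every method making at most $k$ queries, there are instances $L_1,L_2$ on which it receives the same answers, and vectors $g,h\ge0$ that vanish outside $P$, such that
$$Q(f+g)\in L_1,\qquad Q(f+h)\in L_2^\perp,\qquad \max\{g^Tv^0,\,h^Tv^0\}\le\|v^0_P\|\big(e^{34k/\sqrt p}-1\big). \tag{8}$$

**Proof** By adding zero queries we may assume that exactly $k$ are made. Let $a$ agree with $v^0$ on $P$ and vanish elsewhere, and put $M_t=\|a\|(1+34/\sqrt p)^t$. We answer the queries one by one. After $t$ queries we maintain a frame $(B,U,V,QE,QF)$ with these properties:

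(a) every answer given so far solves its equation $H\Delta x+\Delta s=r$ and lies in $U\times V$, and $\dim U=\dim V\le2t$;

(b) all indices outside $B$ belong to $P$;

(c) $E,F\ge0$, and their rows indexed by $B$ form the identity;

(d) $\beta=E^Ta$ and $\beta'=F^Ta$ satisfy $\|\beta\|,\|\beta'\|\le M_t$ and $f_B^T\beta,\ f_B^T\beta'\le M_t-M_0$.

For $t=0$, take $B=\{1,\dots,n\}$, $U=V=\{0\}$ and $E=F=I$.

Suppose $t<k$. Reduce the next query to $(H',r')$ by Lemma 5. If $r'=0$, answer with the pair determined by $u=w=0$ and keep the frame.

Otherwise, note that $|P\cap B|\ge p-4t\ge p/2$. Let $C$ consist of the $1000$ indices $l\in P\cap B$ with the smallest values of $\beta_l^2+\beta_l'^2$. For each $l\in C$, at least $p/2-999\ge p/4$ indices have a value at least as large. Therefore
$$\beta_l^2+\beta_l'^2\le8M_t^2/p\qquad(l\in C).$$
Apply Lemma 4 to $(H',r')$ and $C$. Answer with the pair that Lemma 5 assigns to $(u,w)$, and pass to the frame of Lemma 6.

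Properties (a)-(c) are preserved. By Lemma 6(iii), the new vectors $\beta,\beta'$ differ from the restrictions of the old ones by at most
$$12\sqrt8\,M_t/\sqrt p\le34M_t/\sqrt p=M_{t+1}-M_t$$
in norm. Since $f$ is a unit vector that vanishes on the four removed indices, (d) is preserved too.

After $k$ queries, define $g$ and $h$ by $Ef_B=f+g$ and $Ff_B=f+h$. By (b) and (c), they are nonnegative and vanish outside $P$. Since $a^Tf=0$,
$$g^Tv^0=a^TEf_B=f_B^T\beta\le M_k-M_0\le\|v^0_P\|\big(e^{34k/\sqrt p}-1\big),$$
and likewise for $h$.

The space $U+\mathbb RQ(f+g)$ is contained in $V^\perp$ and has dimension at most $2k+1\le n-m$. Also $\dim V^\perp\ge n-2k\ge n-m$. So there is an instance $L_1$ between these two spaces. Likewise there is an $m$-dimensional space $L_2^\perp$ between $V+\mathbb RQ(f+h)$ and $U^\perp$.

Both instances contain $U$ and are orthogonal to $V$. By (a) and uniqueness in (3), our answers are the true answers on both. □

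A method has the same output on $L_1$ and $L_2$. The last lemma limits the quality of such an output.

**Lemma 8** Let $x^0=s^0=v^0$. Suppose $\bar x\in v^0+L_1$, $\bar s\in v^0+L_2^\perp$, and $\bar x,\bar s\ge\bar v\ge0$. Every pair $(x,s)$ that is feasible for both $L_1$ and $L_2$ satisfies
$$\|\sqrt{xs}-\bar v\|^2\ge\|v^0\|^2+\|\bar v\|^2-(v^0)^T(\bar x+\bar s).$$

**Proof** Feasibility gives
$$(x-v^0)^T(s-v^0)=(\bar x-v^0)^T(s-v^0)=(x-v^0)^T(\bar s-v^0)=0 .$$
Subtracting the last two expressions from the first yields
$$x^Ts=\|v^0\|^2-(v^0)^T(\bar x+\bar s)+\bar x^Ts+\bar s^Tx .$$
It remains to use $\bar x^Ts+\bar s^Tx\ge\bar v^T(x+s)\ge2\bar v^T\sqrt{xs}$ and to add $\|\bar v\|^2$ to both sides. □

## 3 Iteration Complexity Bounds

We begin with LP. The starting pair is arbitrary.

**Theorem 1** Let $n>4000$ and $x^0,s^0>0$. Let $k$ be a nonnegative integer with $8k\le n-1$ and $2k<\min\{m,n-m\}$. Put
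$$\gamma^2=(x^0)^Ts^0\,\exp\Big(-\frac{136\,k}{\sqrt{n-1}}\Big).$$
For every deterministic Newton-system method making at most $k$ queries, there are two instances on which it receives the same answers and for which:

(i) the optimal values of the two linear programs differ by at least $\gamma^2$;

(ii) every pair feasible for both has duality gap $x^Ts\ge\gamma^2$.

**Proof** Assume $x^0=s^0=v^0$. Put $\rho=e^{34k/\sqrt{n-1}}$, so that $\gamma=\|v^0\|/\rho^2$. Apply Lemma 7 with
$$P=\{1,\dots,n-1\},\qquad f=e_n,\qquad z=v^0+\gamma f,\qquad Q=I-\frac{2zz^T}{\|z\|^2}.$$
Let $t=\|z\|^2/(2z^T(f+g))>0$ and
$$\bar x=v^0+tQ(f+g)=(t-\gamma)f+tg .$$
Then $\bar x\in v^0+L_1$.

We claim that $t\ge\gamma$. By (8), $z^Tg=g^Tv^0\le\|v^0\|(\rho-1)$. Hence
$$\|z\|^2-2\gamma z^Tf=\|v^0\|^2-\gamma^2=\gamma\|v^0\|(\rho^2-\rho^{-2})\ge2\gamma\|v^0\|(\rho-1)\ge2\gamma z^Tg,$$
which is the claim. Thus $\bar x\ge0$, and
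$$(v^0)^T\bar x\le z^T\bar x=\tfrac12\|z\|^2-\gamma z^Tf=\tfrac12\big(\|v^0\|^2-\gamma^2\big).$$
The same construction with $h$ gives $\bar s\in v^0+L_2^\perp$ with $\bar s\ge0$ and $(v^0)^T\bar s\le\frac12(\|v^0\|^2-\gamma^2)$.

Lemma 8 with $\bar v=0$ now gives (ii). For (i), the point $\bar x$ shows that the optimal value for $L_1$ is at most $\frac12(\|v^0\|^2-\gamma^2)$. Every primal feasible $x$ for $L_2$ satisfies $(x-v^0)^T(\bar s-v^0)=0$, and therefore
$$(v^0)^Tx=\bar s^Tx-(v^0)^T\bar s+\|v^0\|^2\ge\tfrac12\big(\|v^0\|^2+\gamma^2\big). \qquad\square$$

By part (i), giving up feasibility of the output does not help. The method cannot even estimate the optimal value with an error below $\gamma^2/2$.

For general weights, we first bound the cost of halving the distance to the target.

**Theorem 2** Let $\omega\ge0$ and $D>0$. Let $S$ be a set of $p\ge64000$ indices, and let $k$ be a nonnegative integer with $130k\le p$ and $2k<\min\{m,n-m\}$. Suppose a deterministic Newton-system method making at most $k$ queries returns, on every instance, a feasible pair with $\|\sqrt{xs}-v^*\|\le D/2$. Then
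$$D\le6\,\|v^0_S\|\big(e^{140k/\sqrt p}-1\big).$$

**Proof** Assume $x^0=s^0=v^0$. Let $P$ consist of the $\lfloor p/16\rfloor$ indices of $S$ with the smallest values of $|v^*_i-v^0_i|$. Then $|P|\ge4000$, $8k\le|P|$, and $34/\sqrt{|P|}\le140/\sqrt p$.

Let $d$ agree with $v^*-v^0$ outside $P$ and vanish on $P$, and put $\bar v=v^0+d\ge0$. By the choice of $P$,
$$\|\bar v-v^*\|\le D/4,\qquad \tfrac{15}{16}D^2\le\|d\|^2\le D^2 .$$
Apply Lemma 7 with $f=|d|/\|d\|$ and with the diagonal matrix $Q$ that has entry $-1$ where $d_i<0$ and $+1$ elsewhere. Then
$$\bar x=\bar v+\|d\|g\in v^0+L_1,\qquad \bar s=\bar v+\|d\|h\in v^0+L_2^\perp .$$
The output $(x,s)$ is feasible for both instances, and $\|\sqrt{xs}-\bar v\|\le3D/4$. Lemma 8 and (8) give
$$\tfrac9{16}D^2\ge\|d\|^2-\|d\|(g+h)^Tv^0\ge\tfrac{15}{16}D^2-2D\,\|v^0_S\|\big(e^{140k/\sqrt p}-1\big).$$
Rearranging proves the assertion. □

Combining the two theorems with Algorithm 1 gives bounds for every pair of weight vectors.

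**Theorem 3** For all $x^0,s^0,\omega>0$ and $1\le m\le n-1$, the complexity of Definition 3 satisfies
$$N+1\ge10^{-5}\max_{1\le p\le n}\ \min\{m,\ n-m,\ p,\ \Lambda_p\} \tag{9}$$
and
$$N\le\min\Big\{m,\ \ n-m,\ \ 1+63\sqrt n\,\log\Big(1+\frac D{\sigma_1\sqrt n}\Big),\ \ 1+84\sum_{0\le j\le\log_2n}\Lambda_{2^j}\Big\}. \tag{10}$$

**Proof** We first prove (10). Lemma 3 gives the first two terms. By Lemma 2, $N\le1+21\ell_\tau$ for every $\tau>0$. Below we use $\eta/(1+\eta)\le\log(1+\eta)$ for $\eta\ge0$.

Take $\tau=\sigma_1+D/\sqrt n$. We have $\nu(\xi)=0$ for $\xi<\sigma_1$ and $\nu(\xi)\le n$ always. So (5) gives
$$\ell_\tau\le3\sqrt n\log\Big(1+\frac D{\sigma_1\sqrt n}\Big),$$
which is the third term.

For the fourth term, let $p$ range over the powers of two up to $n$, and take $\tau=\min_p(\sigma_p+D/\sqrt p)$. Then $D/\tau\le\Lambda_p$ at the minimizing $p$. Moreover,
$$\sqrt{\nu(\xi)}\le\sqrt2\sum_{p:\ \sigma_p\le\xi}\sqrt p,\qquad \sqrt p\,\log(\tau/\sigma_p)\le\Lambda_p .$$
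Hence (5) gives $\ell_\tau\le(1+2\sqrt2)\sum_p\Lambda_p\le4\sum_p\Lambda_p$.

To prove (9), put $k=N$ and fix a method that achieves $N$. Suppose that for some $p$,
$$k+1<10^{-5}\min\{m,n-m,p,\Lambda_p\}. \tag{11}$$
Then $p>10^5$, $130k\le p$, and $2k<\min\{m,n-m\}$. Also $D/\sigma_p\ge\Lambda_p>1$, so $\min v^*\le\sigma_1+D<2D$. The output therefore satisfies $\|\sqrt{xs}-v^*\|\le D/4$, and Theorem 2 applies.

By the definition of $\sigma_p$, there is a set $S$ of $p$ indices on which $v^0\le\sigma_pe$ or $v^*\le\sigma_pe$. We claim that
$$\|v^0_S\|\le2\sigma_p\sqrt p\;e^{70k/\sqrt p}. \tag{12}$$
In the first case this is clear. In the second case, every output satisfies
$$\sqrt{x_S^Ts_S}\le\|v_S^*\|+\tfrac18\min v^*\le2\sigma_p\sqrt p. \tag{13}$$
We apply Theorem 1 to the coordinates in $S$. The integer intervals $[2k+1,\,p-2k-1]$ and $[m-n+p,\,m]$ intersect; choose $m'$ in both. Split the indices outside $S$ into sets $Z_1,Z_2$ with $|Z_2|=m-m'$. Every subspace $L'\subset\mathbb R^S$ of dimension $p-m'$ then defines an instance $L'\oplus\mathbb R^{Z_1}$.

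Use Lemma 5 with the frame $B=S$, $U=\mathbb R^{Z_1}$, $V=\mathbb R^{Z_2}$, where $E=F$ is the inclusion map. It shows that each query to $L'\oplus\mathbb R^{Z_1}$ can be answered with one query to $L'$. We thus obtain a method in dimension $p$ that makes at most $k$ queries and always returns a feasible pair $(x_S,s_S)$ satisfying (13). Theorem 1(ii) gives
$$\|v^0_S\|\,e^{-68k/\sqrt{p-1}}\le2\sigma_p\sqrt p,$$
and (12) follows.

Inserting (12) into Theorem 2 and using Bernoulli's inequality,
$$\frac D{\sigma_p\sqrt p}\le12\,e^{70k/\sqrt p}\big(e^{140k/\sqrt p}-1\big)\le12\big(e^{210k/\sqrt p}-1\big)\le e^{2520k/\sqrt p}-1 .$$
Thus $\Lambda_p\le2520k$, which contradicts (11). □

**Corollary 1** Let $x^0,s^0,\omega>0$.

(i) If $\sigma_{\lceil n/2\rceil}\le\kappa\sigma_1$, then, with constants that depend only on $\kappa$,
$$N+1=\Theta\Big(\min\Big\{m,\ n-m,\ 1+\sqrt n\,\log\Big(1+\frac D{\sigma_1\sqrt n}\Big)\Big\}\Big).$$

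(ii) Let $\Lambda=\max_p\Lambda_p$. If $\Lambda\ge\Lambda_1^2$, then $N+1$ equals $\min\{m,n-m,1+\Lambda\}$ up to a factor $O(\log n)$. If $\Lambda<\Lambda_1^2$, then $N=O(1+\Lambda_1^2\log n)$.

**Proof** The upper bounds come from (10). For (i), take $p=\lceil n/2\rceil\ge\min\{m,n-m\}$ in (9), and use $\log(1+\eta/\kappa)\ge\kappa^{-1}\log(1+\eta)$ for $\kappa\ge1$.

For (ii), take $p$ with $\Lambda_p=\Lambda$. If $\Lambda\ge\Lambda_1^2$, then $\Lambda\le\sqrt p\,\Lambda_1\le\sqrt{p\Lambda}$. So $p\ge\Lambda$, and (9) applies. □

## 4 Examples

As in Ref. [11], put
$$K=\max\Big\{\max\frac{x^0s^0}{\omega},\ \max\frac{\omega}{x^0s^0}\Big\}-1 .$$

**Example 1 (Linear programming)** Let $x^0s^0=e$ and $0<\varepsilon\le1/2$, and ask for a feasible pair with $x^Ts\le\varepsilon n$. A pair with $\delta\le1/8$ for the weights $\omega=\varepsilon e/2$ is good enough. So (10) gives the upper bound $O(\min\{m,n-m,\sqrt n\log(1/\varepsilon)\})$.

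At least one query is necessary, because $(x^0,s^0)$ is the only pair feasible for all instances. Together with Theorem 1, this gives the matching lower bound.

**Example 2 (Central start)** Let $x^0s^0=e$. Then $D\le\sqrt n(\sqrt{1+K}-1)$ and $\sigma_1\ge(1+K)^{-1/2}$. Hence $1+D/(\sigma_1\sqrt n)\le1+K$, and (10) gives
$$N\le\min\{m,\ n-m,\ 1+63\sqrt n\log(1+K)\}.$$
For $\omega=(1+K)e$ we have $\Lambda_n=\frac12\sqrt n\log(1+K)$. By (9), the upper bound is sharp up to constants. For $K\le1$, the factor $1+K\sqrt n$ of Ref. [11] is thus the right one at a central start, whenever it is below $\min\{m,n-m\}$.

Corollary 1(i) also applies to each individual $\omega\ge e/4$. For instance, raising a single weight from $1$ to $n$ costs the same order as doubling all the weights.

**Example 3 (Unbalanced start)** Let $n>64000$, $m=\lfloor n/2\rfloor$, $K=n^{-1/2}$, and
$$x^0s^0=(1,\dots,1,W),\qquad \omega=(1,\dots,1,(1+K)W).$$
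Then $D\ge K\sqrt W/3$. Put $\varepsilon=D^2/(4\sqrt n)$. The condition $\|xs-\omega\|\le\varepsilon$ implies
$$\|\sqrt{xs}-v^*\|^2\le\|xs-\omega\|_1\le D^2/4 .$$
Apply Theorem 2 with $S=\{1,\dots,n-1\}$. For sufficiently large $W$, every method needs more than $(n-1)/130$ queries on some instance.

On the other hand, $W/\varepsilon\le36n^{3/2}$, so Theorem 1 of Ref. [11] would give $O(\log n)$ iterations. That theorem therefore does not hold for arbitrary starting weights, and no other deterministic choice of direction restores it. Its proof uses the relation $d_x^Td_s=0$, whereas the scaled system there gives only $d_x^T\operatorname{diag}(\omega(t))\,d_s=0$.

**Table 1** Worst-case number of Newton systems for deterministic methods when $m=\lfloor n/2\rfloor$, up to constant factors and an additive constant

| Starting weights | Task | Newton systems |
|---|---|---|
| $e$ | reduce the LP gap by a factor $\varepsilon\le1/2$ | $\min\{n,\ \sqrt n\log(1/\varepsilon)\}$ |
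| $e$ | reach $\delta\le1/8$ for the worst $\omega$ with a given $K$ | $\min\{n,\ \sqrt n\log(1+K)\}$ |
| $e$ | reach $\delta\le1/8$ for a given $\omega\ge e/4$ | $\min\{n,\ \sqrt n\log(1+D/\sqrt n)\}$ |
| $(1,\dots,1,W)$, $W$ large | reach $\delta\le1/8$ with $K=n^{-1/2}$ | $n$ |

## 5 Conclusion

Among deterministic methods that reach the constraint matrix only through Newton systems, the classical bound $\sqrt n\log(1/\varepsilon)$ for LP has optimal order until it reaches $\min\{m,n-m\}$. In this model, the cost of the special wLCP is governed by the distance between the square roots of the initial and final weights, measured against the small weights.

These are bounds on information. The hard instances have real entries and depend on the method, and the results say nothing about arithmetic running time. We have not closed the logarithmic gap in Corollary 1(ii). We also leave open whether randomization can lower the exponent $1/2$ when $m$ and $n-m$ are both of order $n$.
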